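# A Loomis–Whitney Inequality for Minimum Spanning Trees and the Approximability of Metric Feature Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feature selection for single linkage clustering can be posed as an optimization problem: given $n$ individuals, discard $r$ features so that the minimum spanning tree defined by the other features is as short as possible. We study how well this NP-hard problem can be approximated when each feature satisfies the triangle inequality and distances add over features. Two families of valid inequalities are derived. They yield an analogue of the Loomis–Whitney inequality for spanning trees, and they lead to deterministic algorithms. A tree at most $2+\varepsilon$ times as long as the optimum is found in polynomial time by discarding $O(\varepsilon^{-2}r\log n)$ features, and in fixed-parameter time by discarding exactly $r$. The factor 2 cannot be improved, in the first case unless P = NP and in the second unless the Exponential Time Hypothesis fails. Discarding $\lambda r$ features, for fixed $\lambda>1$, gives the ratio $n^{1/\lambda+o(1)}$, and a smaller exponent is NP-hard under the Unique Games Conjecture. Finally, discarding $O(\varepsilon^{-3}r\log^2 n)$ features gives the ratio $2+\varepsilon$ for the forest length at all levels of the dendrogram at once, if the number of groups may grow by a factor $1+\varepsilon$.

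**Keywords:** Combinatorial optimization, Feature selection, Single linkage, Minimum spanning tree, Valid inequalities, Approximation algorithms.

## 1 Introduction

Data sets often contain features that have nothing to do with the groups one hopes to find. Hierarchical clustering is sensitive to them, since a few such features can change the nearest neighbors of many individuals. Several methods have been designed to remove them. In Questier et al. [2002], subsets of features are searched by a genetic algorithm. In Witten and Tibshirani [2010], the features receive weights under a lasso-type constraint.

The single linkage dendrogram is determined by a minimum spanning tree (MST), whose edge lengths are the heights of the merges (Gower and Ross [1969]). On this basis, Labbé et al. [2023] introduced the Feature Selection Minimum Spanning Tree problem (FSMST): keep $p$ of the $m$ features so that the MST is shortest. They prove that it is NP-hard and give formulations, valid inequalities and a decomposition algorithm, whose full master problem has a cut for each of the $\binom mp$ selections.

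Related problems have been studied for a fixed number of groups. In Benati et al. [2018], features and centers are chosen by integer programming. In Bandyapadhyay et al. [2021], irrelevant features are removed from categorical data by an exact parameterized algorithm, and that problem is shown to be W[1]-hard in the number of removed features. In Boutsidis and Magdon-Ismail [2013], weighted features are selected with the different aim of approximating the $k$-means objective of the full data.

We know of no published approximation guarantee for FSMST. The difficulty is that features interact. Removing a set of them may shorten the tree enormously although no single removal has much effect. We show that these interactions can be controlled by one number per feature. In polynomial time one can distribute a unit of score over the features so that every removal that shortens the tree by a factor above $2+\varepsilon$ has score $\Omega(\varepsilon^2/\log n)$, where $n$ is the number of individuals.

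Throughout, the distance of each feature is assumed to satisfy the triangle inequality. This covers the usual distances for numerical, categorical and mixed data, but not arbitrary edge costs. With $r=m-p$, the contributions are the following.

i. A Loomis–Whitney inequality for spanning trees is proved. If a random selection omits each feature with probability at most $\eta$, with arbitrary dependence, then the full MST is at most $n^{\eta+o(1)}$ times the expected MST of the selection, for fixed $\eta\in(0,1)$. The factor tends to 2 when $\eta\ln n\to0$. The exponent and the constant 2 are best possible.

ii. A polynomial-time algorithm discards $O(\varepsilon^{-2}r\log n)$ features and reaches $2+\varepsilon$ times the optimal length. Any constant ratio below 2 is NP-hard, even with any polylogarithmic factor in place of $\log n$. Some power of $\log n$ is needed for any constant ratio, unless NP has quasi-polynomial algorithms.

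iii. With exactly $p$ features, the ratio $2+\varepsilon$ is reached in time $f(r,\varepsilon)$ times a polynomial. Under the Exponential Time Hypothesis (ETH), the constant 2 is again optimal.

iv. For fixed $\lambda>1$, discarding $\lambda r$ features gives the ratio $n^{1/\lambda+o(1)}$ in polynomial time. Under the Unique Games Conjecture (UGC), any smaller exponent is NP-hard.

v. If the constraint on $p$ is replaced by penalties for the discarded features, there is a polynomial-time $16\ln n$-approximation.

vi. One selection, discarding $O(\varepsilon^{-3}r\log^2n)$ features, serves every cut of the dendrogram. For each $q$, its forest with $\lfloor(1+\varepsilon)q\rfloor$ groups is at most $2+\varepsilon$ times as long as the best forest with $q$ groups and $p$ features.

The guarantees in ii, iv and vi are informative only when the allowed number of discarded features is below $m$. All guarantees concern tree or forest length.

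Section 2 fixes the notation and proves the hardness results. Section 3 develops the valid inequalities and the Loomis–Whitney inequality. Section 4 contains the algorithms, and Section 5 concludes.

## 2 Notation, problem definition and complexity

Let $K$ be a set of $m$ features and $V$ a set of $n\ge2$ individuals. For each $k\in K$ we are given a rational pseudometric $c^k=(c^k_{ij})_{i,j\in V}$, so distinct individuals may be at distance zero. An instance is *Manhattan* if $c^k_{ij}=|x_i^k-x_j^k|$ for numbers $x_i^k$. For a vector $a$ and a set $S$ of its indices, $a(S)$ is the sum of the entries indexed by $S$.

For $S\subseteq K$, let $d_S=\sum_{k\in S}c^k$. Let $F_q(S)$ be the least $d_S$-length of a forest on $V$ with at most $q$ components. This is the length left in the MST when the dendrogram is cut into $q$ groups. Put $L(S)=F_1(S)$. These quantities cannot increase when features are removed. Problem FSMST asks for
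$$v^*=\min\{L(A): A\subseteq K,\ |A|=p\},$$
and we assume $r=m-p\ge1$. A *$(\lambda,\rho)$-approximation* is an algorithm that returns $S\subseteq K$ with
$$|K\setminus S|\le\lambda r\qquad\text{and}\qquad L(S)\le\rho\,v^*.$$
For $\lambda=1$ this is an ordinary $\rho$-approximation, since $S$ can be reduced to $p$ features.

Two Manhattan instances show how discarding features can shorten a tree.

**Example 1.** *Let the individuals be the $n$ unit vectors of $\mathbb R^n$. Then $L(K)=2(n-1)$. Discarding any one feature moves an individual to the origin, where it is the center of a star of length $n-1$.*

**Example 2.** *Let the individuals form the grid $\{0,\dots,g-1\}^m$. Then $L(S)=g^{|S|}-1$.*

The reductions in the following theorem are built from these two examples.

**Theorem 1.** *Fix $\delta>0$. The following statements hold even for Manhattan instances with integer data.*

*i. For every fixed $a>0$, $((\ln n)^a,\,2-\delta)$-approximation is NP-hard.*

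*ii. Under ETH, no $(1,\,2-\delta)$-approximation runs in time $f(r)$ times a polynomial, for any computable $f$.*

*iii. There is $a>0$ such that no polynomial-time $((\ln n)^a,\rho)$-approximation exists for any constant $\rho$, unless NP has quasi-polynomial algorithms.*

*iv. Under UGC, $(\lambda,\,n^{1/\lambda-\delta})$-approximation is NP-hard for every fixed $\lambda>1$.*

A *label cover* instance consists of a bipartite multigraph with $N$ edges and an alphabet $\Sigma$. A *label* is a pair formed by a vertex and a letter. Each edge $e=(u,w)$ has a nonempty list of *options*, each consisting of a label of $u$ and a label of $w$. By repeating options, we assume that all lists have the same length $h\le|\Sigma|^2$. A labeling gives one label to each vertex, and it satisfies $e$ if it contains an option of $e$. Let $\mathrm{val}$ be the largest fraction of edges that can be satisfied. We use four known results.

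**(a)** For every $a'>0$, it is NP-hard to distinguish $\mathrm{val}=1$ from $\mathrm{val}\le(\log n_0)^{-a'}$ on instances of size $n_0$ with $|\Sigma|\le n_0$ (Dinur and Steurer [2014], Corollary 1.4).

**(b)** Under ETH, for every $\gamma>0$, no algorithm distinguishes $\mathrm{val}=1$ from $\mathrm{val}\le\gamma$ in time $f(N)$ times a polynomial. Guruswami et al. [2024] prove this for binary constraint satisfaction with some constant gap. Any $\gamma$ follows by passing to the constraint–variable projection game and repeating it a constant number of times (Dinur and Steurer [2014], Theorem 1.1).

**(c)** For every integer $t\ge1$, satisfiability of a formula of size $n_0$ reduces in time $n_0^{O(t)}$ to distinguishing $\mathrm{val}=1$ from $\mathrm{val}\le2^{-t}$, with $|\Sigma|=2^{O(t)}$ (the PCP theorem and Raz [1998]).

**(d)** Under UGC, for every $h\ge2$ and $\gamma>0$, it is NP-hard to distinguish two kinds of $h$-uniform hypergraphs on $m$ vertices (Bansal and Khot [2010]). In the first there are $h$ disjoint vertex sets, each of size at least $(1-\gamma)m/h$ and each meeting every hyperedge at most once. In the second, every vertex cover has at least $(1-\gamma)m$ vertices.

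*Proof of Theorem 1.* The first three reductions share a construction. For an integer $\kappa\ge1$, give each label of each vertex $u$ its own *bundle* of $2\kappa\deg(u)$ features, and set $r=4\kappa N$. The bundles of a labeling then contain exactly $r$ features.

Suppose that at most $\lambda r$ features are discarded. Call a label *erased* if more than half of its bundle is discarded. Call an edge *served* if both labels of one of its options are erased. We claim that the fraction $\nu$ of served edges satisfies
$$\nu^3\le4\lambda^2\,\mathrm{val}.\tag{1}$$
Assume $\nu>0$. Let $z_u$ be the number of erased labels of $u$, and put $z_e=(z_u+z_w)/2$ for $e=(u,w)$. Since $\sum_u\kappa\deg(u)z_u\le\lambda r$, the mean of $z_e$ over the served edges is at most $2\lambda/\nu$. Give each vertex a random erased label, if it has one. A served edge is satisfied with probability at least $1/(z_uz_w)\ge z_e^{-2}$. By convexity, $\mathrm{val}\ge\nu\,(\nu/2\lambda)^2$, which is (1).

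*Parts i and ii.* Take $\kappa=1$, a small constant $\gamma>0$, $s=\lceil10hN/\gamma\rceil$ and $M=\lceil\lambda r/\gamma\rceil$. For each edge $e$, add blocks $B_{e,0},\dots,B_{e,s}$ of $M$ new features each, and create the following individuals. Unspecified values are zero.

- For $j=1,\dots,s$, a *leaf* with value 1 on $B_{e,0}\cup B_{e,j}$.
- For each option of $e$, a *hub* with value 1 on $B_{e,0}$ and value $M$ on the two bundles of the option.

Thus $n=N(s+h)$, which does not depend on $\lambda$.

If $\mathrm{val}=1$, discard the bundles of a satisfying labeling. Each leaf is now at distance $M$ from a hub. Any two of the $hN$ hubs are within distance $10NM$. Hence
$$v^*\le NsM+10hN^2M\le(1+\gamma)NsM.$$

Suppose instead that $4\lambda^2\mathrm{val}\le\gamma^3$, and let $S$ omit at most $\lambda r\le\gamma M$ features. Consider a leaf of an unserved edge. It differs on at least two blocks from every other leaf and from the hubs of the other edges. It differs from each hub of its own edge on one block, and also by $M$ on some retained bundle feature. It is therefore at distance at least $(2-\gamma)M$ from every other individual. Rooting the MST at a hub and using (1), we obtain
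$$L(S)\ge(1-\gamma)(2-\gamma)NsM.$$
For small $\gamma$ the two bounds differ by a factor above $2-\delta$. Part i follows from (a) with $a'=2a+1$. Part ii follows from (b), because $r=4N$.

*Part iii.* Take $\kappa=h$, $\Gamma=2(2hN)^h$ and $g=2N^2\Gamma$. Create an individual $(e,x)$ for each edge $e$ and each $x\in\{0,\dots,g-1\}^h$. On this individual, the $j$-th feature in the bundle of a label takes the value $\sum_o x_o\,j^{o-1}$. The sum runs over the indices $o\in\{1,\dots,h\}$ of the options of $e$ that contain the label. Changing one coordinate of $x$ by 1 moves the individual by at most $\Gamma$, and all the individuals $(e,0)$ coincide.

If $\mathrm{val}=1$, discarding the bundles of a satisfying labeling makes one coordinate of each grid irrelevant. Hence $v^*\le N\Gamma g^{h-1}$.

If $4\lambda^2\mathrm{val}<1$ and $S$ omits at most $\lambda r$ features, then some edge $e$ is unserved. Each option $o$ of $e$ has a label with at least $h$ retained features. Their values determine a polynomial of degree less than $h$, and hence its coefficient $x_o$. The $g^h$ individuals of $e$ thus remain distinct, and
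$$L(S)\ge g^h-1\ge N\cdot N\Gamma g^{h-1}.$$
Apply (c) with $t=\lceil\log_2\log_2n_0\rceil$, replicating all edges equally if necessary so that $N\ge n_0$. For large $n_0$ we have $\ln n\le(\log_2n_0)^C$ with an absolute constant $C$, and the reduction takes quasi-polynomial time. With $a=1/(3C)$ and $\lambda=(\ln n)^a$, we have $4\lambda^22^{-t}<1$ for large $n_0$. The gap $N$ exceeds any constant.

*Part iv.* Choose integers $0<j<h$ with $1/\lambda-\delta<1-j/h<1/\lambda$, and then $\gamma>0$ with $\lambda(1-j/h+\gamma)<1-\gamma$. Take a hypergraph from (d) with $N\ge2$ hyperedges, and use its vertices as features. For each hyperedge, create the grid $\{0,\dots,g-1\}^h$ on its features, with zeros elsewhere. Set $p=\lceil(1-\gamma)jm/h\rceil$, so that $\lambda r<(1-\gamma)m$.

In the first case of (d), keep $p$ features from $j$ of the disjoint sets. This gives $v^*\le Ng^j$. In the second case, every $S$ that omits at most $\lambda r$ features contains a hyperedge, so $L(S)\ge g^h-1$. Since $n=Ng^h$, the ratio exceeds $n^{1/\lambda-\delta}$ when $g$ is a sufficiently large fixed power of $N$. □

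## 3 Valid inequalities

Let $y^k$ indicate whether feature $k$ is selected, and let $v$ stand for the length of the tree. An inequality is *valid* if it holds for every $A\subseteq K$ when $y$ is the indicator vector of $A$ and $v=L(A)$. These are the variables of the master problem in Labbé et al. [2023].

Each inequality below is generated at a set $S\subseteq K$ and assigns scores to its features. A probability vector $\sigma$ on $S$ is an *$(\eta,\rho)$-score* if, for all $A\subseteq K$,
$$\sigma(S\setminus A)\le\eta\quad\Longrightarrow\quad L(S)\le\rho\,L(A).$$
When $L(S)=0$, every probability vector qualifies.

### 3.1 Valid inequalities based on local scores

There are $\binom n2$ distances, and each may depend on different features. The next theorem bounds all these dependencies with one probability vector per individual.

**Theorem 2.** *For every nonempty $S\subseteq K$ there are probability vectors $\psi_i$ on $S$, $i\in V$, such that*
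$$c^k_{ij}\le(\psi_i^k+\psi_j^k)\,d_S(i,j)\,\ln n,\qquad i,j\in V,\ k\in S.\tag{2}$$
*They can be computed in polynomial time.*

*Proof.* Write $d=d_S$. For $t\ge0$, define
$$W_i(t)=\sum_{z\in V}e^{-td(i,z)},\qquad\mu_{i,t}(z)=\frac{e^{-td(i,z)}}{W_i(t)},\qquad\varphi_i^k=\int_0^\infty\sum_{z\in V}\mu_{i,t}(z)\,c^k_{iz}\,dt.$$
We have $\sum_z\mu_{i,t}(z)d(i,z)=-(\ln W_i)'(t)$, with $W_i(0)=n$ and $W_i(t)\ge1$. Hence
$$\sum_{k\in S}\varphi_i^k\le\ln n.\tag{3}$$

Fix $i,j$ and $t$, and suppose that $W_i(t)\ge W_j(t)$. The triangle inequality for $d$ gives $\mu_{j,t}(z)\ge e^{-td(i,j)}\mu_{i,t}(z)$ for all $z$. The triangle inequality for $c^k$ then gives
$$\sum_z\mu_{i,t}(z)c^k_{iz}+\sum_z\mu_{j,t}(z)c^k_{jz}\ \ge\ e^{-td(i,j)}\sum_z\mu_{i,t}(z)(c^k_{iz}+c^k_{jz})\ \ge\ e^{-td(i,j)}c^k_{ij}.\tag{4}$$
The outer terms are symmetric in $i$ and $j$, so the inequality between them holds for every $t$. If $d(i,j)>0$, integration yields
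$$c^k_{ij}\le(\varphi_i^k+\varphi_j^k)\,d(i,j).\tag{5}$$
If $d(i,j)=0$, then (5) is trivial.

Now minimize $\max_i\varphi_i(S)$ over all $\varphi\ge0$ satisfying (5). This is a linear program of polynomial size, and by (3) its value is at most $\ln n$. Normalize each vector $\varphi_i$ of an optimal solution to obtain $\psi_i$, with an arbitrary choice if $\varphi_i=0$. □

Inequalities of the form (5) define gradients on metric spaces in Hajłasz [1996]. The comparison of $\mu_{i,t}$ with $\mu_{j,t}$ is the one behind the exponential mechanism of McSherry and Talwar [2007]. For Manhattan instances, an averaged bound of the same logarithmic order, for matchings, is implicit in Section 3 of Briët et al. [2014].

**Example 2** (cont.)**.** *Take $g=2$ and $S=K$. Summing (2) over the $mn/2$ edges of the cube, each with its own direction $k$, shows that $\ln n$ cannot be replaced by anything below $m/2\approx0.72\ln n$.*

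Theorem 2 confines the effect of discarding features to the individuals that give them a high score. The following lemma reconnects those individuals.

**Lemma 1.** *Let $S\neq\emptyset$, $A\subseteq K$, $0<\tau<1/2$ and $q\le q'$. Let $F$ be a forest attaining $F_{q'}(S)$, and let $\ell_i$ be the total $d_S$-length of its edges at $i$. Put*
$$B=\{i\in V:\psi_i(S\setminus A)\ln n>\tau\}.$$
*If $B=V$, or if at most $q'-q$ components of $F$ are contained in $B$, then*
$$F_{q'}(S)\le\frac{2F_q(A)}{1-2\tau}+\ell(B).$$

*Proof.* The case $B=V$ is clear, since $\ell(V)=2F_{q'}(S)$. Otherwise let $U=V\setminus B$. For $i,j\in U$, summing (2) over $S\setminus A$ gives $d_{S\setminus A}(i,j)\le2\tau d_S(i,j)$. Therefore $d_A(i,j)\ge(1-2\tau)d_S(i,j)$.

Take a forest attaining $F_q(A)$, double its edges, and shortcut the Euler tour of each component to $U$. This gives a forest on $U$ with at most $q$ components and $d_A$-length at most $2F_q(A)$. Its $d_S$-length is at most $2F_q(A)/(1-2\tau)$.

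Root each component of $F$, at a vertex of $U$ whenever possible. For each nonroot vertex in $B$, add the edge to its parent. These edges cost at most $\ell(B)$. They lead from every vertex of $B$ either to $U$ or to the root of a component contained in $B$. The resulting graph on $V$ has at most $q'$ components. □

**Proposition 1.** *Let $L(S)>0$, let $\ell_i$ be the total length of the edges at $i$ in an MST for $d_S$, and put $\sigma=\sum_i\ell_i\psi_i/(2L(S))$. For every $0<\tau<1/2$, the inequality*
$$v\ \ge\ \frac{1-2\tau}{2}\,L(S)\left(1-\frac{2\ln n}{\tau}\sum_{k\in S}\sigma^k(1-y^k)\right)\tag{6}$$
*is valid. For every $0<\eta<1/(4\ln n)$, the vector $\sigma$ is an $(\eta,\rho_1(\eta))$-score, where*
$$\rho_1(\eta)=\frac{2}{\big(1-2\sqrt{\eta\ln n}\big)^2}.$$

*Proof.* The hypothesis of Lemma 1 always holds when $q=q'=1$. By the definition of $B$,
$$\ell(B)\le\frac{\ln n}{\tau}\sum_i\ell_i\,\psi_i(S\setminus A)=\frac{2\ln n}{\tau}\,L(S)\,\sigma(S\setminus A).$$
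This proves (6). If $\sum_k\sigma^k(1-y^k)\le\eta$ and $\tau=\sqrt{\eta\ln n}$, the right hand side of (6) is at least $L(S)/\rho_1(\eta)$. □

### 3.2 Valid inequalities based on entropy

Inequality (6) gives nothing when a constant fraction of the score is discarded. The second family covers that range.

A *cut* is the pseudometric equal to 1 across a bipartition of $V$ and to 0 within its sides. Fix $\beta\ge1$ and, for each feature $k$, a combination $\hat c^k$ of polynomially many cuts $j\in J_k$, with weights $w_j\ge0$, such that
$$c^k\le\hat c^k\le\beta c^k.$$
One can take $\beta=1$ for a numerical feature, using thresholds. The same holds for a categorical feature with the 0/1 distance, using one cut of weight $1/2$ per category. For arbitrary pseudometrics one can take $\beta=O(\log n)$. Indeed, Fakcharoenphol et al. [2004] construct, in deterministic polynomial time, a convex combination of dominating tree metrics with expected stretch $O(\log n)$, and a tree metric is a combination of cuts.

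The next proof combines the farthest-first order of Gonzalez [1985], cut sampling as in Indyk and Motwani [1998], and the chain rule argument for Shearer's lemma (Chung et al. [1986]).

**Proposition 2.** *Let $L(S)>0$, $0<\eta<1$ and*
$$\rho_2(\eta)=\frac{10\,\beta\,n^\eta\ln n}{\eta(1-\eta)}.$$
*There are numbers $t,H>0$ and a probability vector $\sigma$ on $S$ such that the convex inequality*
$$v\ \ge\ \frac1{\beta t}\left(\exp\Big(H\sum_{k\in S}\sigma^ky^k\Big)-1\right)\tag{7}$$
*is valid, and its right hand side is at least $L(S)/\rho_2(\eta)$ whenever $\sum_k\sigma^k(1-y^k)\le\eta$. In particular, $\sigma$ is an $(\eta,\rho_2(\eta))$-score.*

*Proof.* Put $\theta=1-\eta$. Order the individuals so that each is as far as possible, under $d_S$, from the set of its predecessors. Let $\delta_2\ge\dots\ge\delta_n$ be these distances, and choose $N$ maximizing $\delta_NN^\theta$. Then
$$L(S)\le\sum_{i=2}^n\delta_i\le\delta_NN^\theta\sum_{i=2}^ni^{-\theta}\le\delta_NN^\theta\,\frac{n^\eta}{\eta}.\tag{8}$$
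The set $Z$ of the first $N$ individuals has pairwise distances at least $\delta_N>0$. Set
$$t=\lceil2\ln N\rceil/\delta_N\le3\ln n/\delta_N.$$

Let $J$ be the disjoint union of the sets $J_k$, $k\in S$. Include each $j\in J$ in a random set $Q$ independently, with probability $z_j=\min\{1,tw_j\}$. Two points of $Z$ are separated by no cut of $Q$ with probability at most $e^{-t\delta_N}\le N^{-2}$.

Let $X$ be uniform on $Z$ and independent of $Q$. Let $C$ be the set of points of $Z$ that $Q$ does not separate from $X$. From now on we use only that
$$\Pr[j\in Q]=z_j\quad(j\in J),\qquad\mathbb E|C|\le1+\frac{N-1}{N^2}\le\frac54.\tag{9}$$

Let $Y^k$ record the side of $X$ in each cut of $Q\cap J_k$. Order $S$ arbitrarily and, with $\mathsf H$ denoting Shannon entropy in natural units, put
$$H^k=\mathsf H\big(Y^k\mid Q,(Y^l)_{l<k}\big),\qquad H=\sum_{k\in S}H^k,\qquad\sigma^k=H^k/H.$$
The chain rule, Jensen's inequality and (9) give
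$$H=\mathbb E\ln(N/|C|)\ge\ln(4N/5)\ge\ln(8/5).\tag{10}$$

To prove validity, take $A\subseteq K$ and an MST $T$ for $d_A$. Delete the edges of $T$ that cross a sampled cut of some feature in $A\cap S$. The expected number of deleted edges is at most $\beta tL(A)$. Given $Q$, the tuple $(Y^k)_{k\in A\cap S}$ is determined by the remaining component that contains $X$. Since conditioning does not increase entropy, Jensen's inequality gives
$$\sum_{k\in A\cap S}H^k\le\mathsf H\big((Y^k)_{k\in A\cap S}\mid Q\big)\le\ln\big(1+\beta tL(A)\big).$$
This is (7).

Finally, suppose that $\sum_k\sigma^ky^k\ge\theta$. By (10) and the concavity of $\theta\mapsto1-(5/8)^\theta$,
$$e^{\theta H}-1\ge(4N/5)^\theta\big(1-(5/8)^\theta\big)\ge\tfrac3{10}\,\theta N^\theta.$$
The right hand side of (7) is thus at least $\theta\delta_NN^\theta/(10\beta\ln n)$. By (8), this is at least $L(S)/\rho_2(\eta)$. □

**Proposition 3.** *For every fixed rational $\eta\in(0,1)$ and all sufficiently large $n$, a rational $(\eta,O(\beta n^\eta\ln n))$-score can be computed in deterministic polynomial time.*

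*Proof.* Follow the preceding proof with $\eta+1/n$ in place of $\eta$, and choose $N$ within a factor 2 of the maximum. This changes $\rho_2$ by a constant factor. We replace independent sampling by a distribution of small support that satisfies (9). For $u\in[0,1]^J$, let
$$\Phi(u)=\sum_{\substack{a,b\in Z\\ a\ne b}}\ \prod_{j\text{ separating }a,b}(1-u_j).$$
It suffices that the indicator vector of $Q$ have mean $z$, and that $\Phi$ have mean $\Phi(z)$ on it.

Start from the point mass at $z$ and treat the coordinates in turn. At coordinate $j$, split each atom into two, with that coordinate set to 1 and to 0, in proportions $z_j$ and $1-z_j$. Both means are preserved because $\Phi$ is affine in each coordinate. Then pass to a basic nonnegative solution of the $|J|+2$ linear equations that fix these means and the total mass. At most $|J|+2$ atoms remain. The $j$-th coordinate of an atom is always $0$, $1$ or $z_j$, so all numbers have polynomial size.

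From the final distribution, the entropies can be evaluated to any inverse polynomial accuracy. Return a rational probability vector within $\ell_1$-distance $1/n$ of $\sigma$. □

### 3.3 A Loomis–Whitney inequality

The inequality of Loomis and Whitney [1949], as extended by Shearer, bounds the size of a set by the sizes of its coordinate projections. The two families give such a bound for the length of the MST.

**Theorem 3.** *Let $0<\eta<1$, and let $A$ be any random subset of $K$ with $\Pr[k\in A]\ge1-\eta$ for all $k$. Then*
$$L(K)\le\frac{10\,\beta\,n^\eta\ln n}{\eta(1-\eta)}\ \mathbb E\,L(A).$$
*If $\eta\ln n<1/4$, then also*
$$L(K)\le\frac2{\big(1-2\sqrt{\eta\ln n}\big)^2}\ \mathbb E\,L(A).$$

*Proof.* Assume $L(K)>0$, and generate (6) and (7) at $S=K$. Their right hand sides are convex in $y$. Hence they hold at $y^k=\Pr[k\in A]$ and $v=\mathbb E\,L(A)$. At this point $\sum_k\sigma^k(1-y^k)\le\eta$ for both score vectors, and the bounds in the proofs of Propositions 1 and 2 apply. □

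**Examples 1 and 2** (cont.)**.** *In Example 1, discarding one random feature has $\eta=1/n$ and ratio exactly 2. In Example 2, keeping $p\geq1$ random features has $\eta=1-p/m$ and ratio at least $n^\eta$. Neither the constant 2 nor the exponent $\eta$ can be improved.*

**Remark 1.** *For points of $[0,1]^m$ with fixed $m\ge2$, let $A$ be one random feature. Theorem 3 gives $L(K)=O(n^{1-1/m}\ln n)$, which is the classical bound of Few [1955] up to the logarithm.*

## 4 Elimination and branching algorithms

### 4.1 Backward elimination

Algorithm 1 removes one feature at a time and recomputes the scores after each removal. Its accounting is the local ratio method of Bar-Yehuda and Even [1981]. Each feature has a rational penalty $b^k>0$, equal to 1 unless stated otherwise.

> **Result:** nested sets $K=S_0\supset S_1\supset\dots\supset S_m=\emptyset$
>
> Set $S_0\leftarrow K$ and the load $u^k\leftarrow0$ for all $k\in K$.
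>
> **for** $s=0,\dots,m-1$ **do**
> 1. Compute a score vector $\sigma_s$ on $S_s$.
> 2. Set $\alpha_s\leftarrow\min\{(b^k-u^k)/\sigma_s^k:k\in S_s,\ \sigma_s^k>0\}$.
> 3. Set $u^k\leftarrow u^k+\alpha_s\sigma_s^k$ for all $k\in S_s$.
> 4. Remove from $S_s$ one feature with $u^k=b^k$, and call the result $S_{s+1}$.
>
> **end**
>
> **Algorithm 1:** Backward elimination

With the scores of Section 3, the algorithm runs in polynomial time. In particular, the numbers $\alpha_s$ solve a triangular linear system whose coefficients have polynomial size.

**Lemma 2.** *Let the $\sigma_s$ be any probability vectors. For every $A\subseteq K$ and $\eta>0$ there is an index $s$ such that*
$$b(K\setminus S_s)\le b(K\setminus A)/\eta,$$
*and either $S_s=\emptyset$ or $\sigma_s(S_s\setminus A)\le\eta$.*

*Proof.* Let $s$ be the first index with $S_s=\emptyset$ or $\sigma_s(S_s\setminus A)\le\eta$, and consider the loads when $S_s$ is formed. Every earlier iteration put at least a fraction $\eta$ of its load on $K\setminus A$. No load exceeds its penalty, and removed features have load equal to their penalty. Hence
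$$b(K\setminus S_s)\le u(K)\le u(K\setminus A)/\eta\le b(K\setminus A)/\eta.\qquad\square$$

**Theorem 4.** *For pseudometric features, the following can be obtained in deterministic polynomial time.*

*i. A $(\lceil144\,\varepsilon^{-2}\ln n\rceil,\ 2+\varepsilon)$-approximation, for every $0<\varepsilon\le1$.*

*ii. A $(\lambda,\ O(\beta n^{1/\lambda}\ln n))$-approximation, for every fixed rational $\lambda>1$. Here $\beta=1$ for numerical and categorical features, and $\beta=O(\log n)$ in general.*

*iii. A $16\ln n$-approximation for the penalized problem $\min_{S\subseteq K}\{L(S)+b(K\setminus S)\}$.*

*Proof.* Run Algorithm 1 with unit penalties and $(1/\lambda,\rho)$-scores, and apply Lemma 2 to an optimal set $A$. Some $s\le\lambda r$ has $L(S_s)\le\rho v^*$. By monotonicity, the set with index $\min\{m,\lfloor\lambda r\rfloor\}$ gives a $(\lambda,\rho)$-approximation.

For i, use Proposition 1. With $\lambda=\lceil144\,\varepsilon^{-2}\ln n\rceil$,
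$$\rho_1(1/\lambda)\le\frac2{(1-\varepsilon/6)^2}\le2+\varepsilon.$$

For ii, use Proposition 3. Instances with bounded $n$ are solved exactly by enumerating the spanning trees.

For iii, use the given penalties and Proposition 1 with $\eta=1/(16\ln n)$, so that $\rho_1(\eta)=8$. For an optimal set $A$, Lemma 2 gives an index $s$ with
$$L(S_s)+b(K\setminus S_s)\le8L(A)+16\ln n\cdot b(K\setminus A).$$
Since $8\le16\ln n$, it suffices to return the best of $S_0,\dots,S_m$. □

**Remark 2.** *The scores of Proposition 1 depend on neither $p$ nor $\varepsilon$. One ranking of the features therefore gives part i for all values of both parameters.*

### 4.2 Selecting exactly $p$ features

Enumeration examines $\binom mr$ selections. Branching on the scores reduces this to a number that does not depend on $m$.

**Theorem 5.** *For pseudometric features and $0<\varepsilon\le1$, a set of exactly $p$ features with MST length at most $(2+\varepsilon)v^*$ can be found deterministically in time $(O(\varepsilon^{-2}r\ln n))^r$ times a polynomial in the input size. This is at most $f(r,\varepsilon)$ times a polynomial, for a computable $f$.*

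*Proof.* Let $\lambda=\lceil144\,\varepsilon^{-2}\ln n\rceil$. Build a search tree with root $K$. At a node $S$, record an arbitrary subset of $p$ features of $S$. If $|S|>p$, compute the $(1/\lambda,2+\varepsilon)$-score $\sigma$ of Proposition 1. Create a child $S\setminus\{k\}$ for each $k$ with $\sigma^k>1/(\lambda r)$. The tree has depth at most $r$, and each node has at most $\lambda r$ children. Return the best recorded set.

Let $A$ be optimal, and consider a node $S\supseteq A$ with $L(S)>(2+\varepsilon)v^*$. Then $|S|>p$ and $\sigma(S\setminus A)>1/\lambda$. Since $|S\setminus A|\le r$, some child of $S$ still contains $A$. Descending from the root, we must therefore reach a node with $L(S)\le(2+\varepsilon)v^*$. The set recorded there satisfies the same bound.

The last assertion follows from $(\ln n)^r\le r!\,n$. □

### 4.3 All levels of the dendrogram

As Labbé et al. [2023] observe, the best features for one number of groups may be unrelated to the best features for another. Nevertheless, a single selection can compete with all of them.

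**Theorem 6.** *For pseudometric features and $0<\varepsilon\le1$, a set $S$ that omits $O(\varepsilon^{-3}r\log^2n)$ features and satisfies*
$$F_{\lfloor(1+\varepsilon)q\rfloor}(S)\le(2+\varepsilon)\min_{|A|=p}F_q(A),\qquad q=1,\dots,n,$$
*can be found deterministically in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* Put $\delta=\varepsilon/3$, $\tau=\delta/20$ and $\eta=\tau^2/\ln n$. First fix $q$, and let $q'=q+\lfloor\delta q\rfloor$.

For a set $S$ with $F_{q'}(S)>0$, take $F$ and $\ell$ as in Lemma 1. Let $M$ contain one vertex from each component of $F$, so that $|M|\le2q$. Define the probability vectors
$$\omega_i=\frac{\ell_i}{4F_{q'}(S)}+\frac{\mathbf 1[i\in M]}{2|M|},\qquad\sigma=\sum_{i\in V}\omega_i\psi_i.$$
Suppose that $\sigma(S\setminus A)\le\eta$. By Markov's inequality, the set $B$ of Lemma 1 has $\omega(B)\le\tau$. It follows that
$$\ell(B)\le4\tau F_{q'}(S)\qquad\text{and}\qquad|M\cap B|\le4\tau q\le\delta q.$$
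Thus at most $q'-q$ components of $F$ lie in $B$, and Lemma 1 gives
$$F_{q'}(S)\le\frac{2F_q(A)}{(1-2\tau)(1-4\tau)}\le(2+\varepsilon)F_q(A).\tag{11}$$
If $F_{q'}(S)=0$, then (11) is trivial and any $\sigma$ may be used.

A *phase for $q$* runs Algorithm 1 with these scores for $\lceil r/\eta\rceil$ iterations, or until no feature is left. It starts from the current set, with zero loads. Every $A$ with $|A|=p$ omits at most $r$ features of that set. Apply Lemma 2 with the current set in place of $K$. By monotonicity, (11) holds at the end of the phase for every such $A$, and it stays true under later removals.

Run a phase for each $q_s=\lfloor(1+\delta)^s\rfloor$, $0\le s\le\lceil\log_{1+\delta}n\rceil$. In total, $O(\varepsilon^{-3}r\log^2n)$ features are removed. Given $q$, take the least $s$ with $(1+\delta)^s\ge q$. Then $q_s\ge q$ and $q_s'\le(1+\delta)^2q\le(1+\varepsilon)q$. For the final set $S$ and every $A$ with $|A|=p$,
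$$F_{\lfloor(1+\varepsilon)q\rfloor}(S)\le F_{q_s'}(S)\le(2+\varepsilon)F_{q_s}(A)\le(2+\varepsilon)F_q(A).\qquad\square$$

## 5 Conclusions

When each feature satisfies the triangle inequality, the effect of discarding features on the MST is controlled by additive scores that can be computed in polynomial time. They give a Loomis–Whitney inequality for spanning trees and approximation algorithms for FSMST. Under the stated complexity assumptions, the ratios match the hardness results in three settings. The best exponent is $1/\lambda$ when $\lambda r$ features may be discarded, for fixed $\lambda>1$. The threshold ratio is 2 when $\lambda$ is a sufficiently large polylogarithm. It is also 2 for exactly $p$ features in fixed-parameter time.

Two quantitative questions remain. The least $\lambda$ that permits a constant ratio in polynomial time is located only between $(\ln n)^a$ and $O(\ln n)$. We also do not know whether the logarithmic factors in the first inequality of Theorem 3 are necessary. No computational study has been carried out, and it would be natural to test inequalities (6), and the tangents of (7), within an exact decomposition algorithm.
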